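# Beating One Half for Online Matching with Controllable Rewards and Arrival Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Online Matching with Controllable Rewards and Arrival probabilities* (OM-CRA), a platform fixes all prices in advance and then matches reusable resources to participants whose arrival probabilities depend on those prices. Hikima et al. (2022) gave a $1/2$-approximation for demand with a monotone hazard rate. Under the same assumption, we give a $0.59$-approximation. When prices come from finite menus, we obtain $0.51$ in expectation for arbitrary demand, using prices drawn at random before the first arrival. Both guarantees hold against the best policy that may change its prices after every period, and both allow random usage durations. The algorithms run in polynomial time, given standard access to the demand functions. They round a linear program that accounts for the availability of each resource, and keep the states of the resources pairwise independent.

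## 1 Introduction

Ride-sharing and crowdsourcing platforms make two linked decisions. They post prices, which determine who participates, and they assign resources to the participants as these arrive. Hikima et al. [2022] formulated the joint problem as OM-CRA. Their main theorem gives prices and a matching strategy that earn half of the optimum when demand has a monotone hazard rate. To our knowledge, no better ratio has been published for this problem.

Their analysis uses a fluid relaxation, which can exceed the optimum by a factor approaching two. For matching alone, a stronger relaxation has led to ratios up to $0.678$ [Braverman et al., 2025], but those results take the arrival probabilities as given and use each resource once. Two obstacles arise in OM-CRA. (i) The stronger relaxation multiplies an arrival probability by an availability probability, so it is non-convex once prices are variables. Its natural convexification lets the price depend on the available resources, which OM-CRA forbids. (ii) The rounding methods rely on negative correlation between resources, which reuse can turn into positive correlation.

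In this study, we overcome both obstacles and prove the following.

- For demand with a monotone hazard rate, OM-CRA has a polynomial-time **$0.59$-approximation** with deterministic prices (Theorem 6).
- For finite price menus and arbitrary demand, it has a polynomial-time **$0.51$-approximation** in expectation, with prices drawn at random in advance (Theorem 8).

Both ratios hold against optimal *dynamic* pricing and matching, a stronger benchmark than the optimum of OM-CRA. The computational model is stated in Section 3.3.

To handle (ii), our strategy sometimes blocks resources that it has not matched, in a way that keeps any two resources exactly independent. Its reward can then be bounded by means and variances alone. To handle (i), we solve the convexified relaxation and, in the first theorem, post the average price paid in its solution. The hazard rate condition yields a relative entropy inequality, which controls the variances.

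**Notation.** We write $\delta(\cdot)$ for the set of edges at a node, $(s)_+:=\max\{0,s\}$, and $\lambda(B):=\sum_{e\in B}\lambda_e$ for a vector $\boldsymbol\lambda$ and an edge set $B$. Euler's number is $\mathrm e$, and $0\ln 0:=0$.

## 2 Related Works

### 2.1 Online Bipartite Matching

For reusable resources and known non-stationary arrivals, the ratio $1/2$ is due to Dickerson et al. [2018] and, in an assortment model, Rusmevichientong et al. [2020]. Better ratios are known for large capacities [Feng et al., 2022]. Bei et al. [2026] exceed $1/2$ under adversarial arrivals, in a model without prices where rewards and duration laws depend only on the resource.

For non-reusable resources and given arrival probabilities, Papadimitriou et al. [2021] first exceeded $1/2$ against the optimal online strategy. Improvements followed in [Braverman et al., 2022; Naor et al., 2025; Braverman et al., 2025]. We do not improve the ratio for that special case. We borrow its availability constraint (see also [Torrico and Toriello, 2022]), and the ideas of rescaling the relaxed solution, discarding unmatched resources to control correlation, and bounding the loss by a variance.

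### 2.2 Optimization Problems with Decision-Dependent Noise

For wage setting in crowdsourcing, Hikima et al. [2023] obtain $1-1/\sqrt{k+3}$ when each task can be assigned at least $k$ times. This is $1/2$ for $k=1$. Ma et al. [2021] show that a price calendar earns $1/2$ of the dynamic optimum under non-stationary demand. In stationary systems, averaging a dynamic policy and applying Jensen's inequality gives good static prices [Besbes et al., 2022; Elmachtoub and Shi, 2023; 2026]. Our price rule follows that idea, but our model has no steady state to analyze.

**Pairwise Independence.** Ramachandra and Natarajan [2023] determine the largest probability of a union of pairwise independent events, and show that it is at least $3/4$ of the union bound (capped at one). Their extremal distribution confines all simultaneous occurrences to one event. Lemma 2 uses the same idea, but treats all prefixes of an order at once and allows variables with more than two values.

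## 3 Problem Formulation

### 3.1 Matching Procedure

A bipartite graph $(U,V;E)$ without isolated nodes joins resources $U$ to participant groups $V$. The periods are $T=\{1,\dots,t_{\max}\}$. For each $v$ and $t$ we are given a price set $X_{vt}\subseteq\mathbb R$ and a function $p_{vt}:X_{vt}\to[0,r_{vt}]$, where $\sum_v r_{vt}=1$.

The platform first fixes all prices $x_{vt}\in X_{vt}$. In period $t$, at most one participant arrives. Independently of the past, a participant of group $v$ arrives with probability $p_{vt}(x_{vt})$. The platform may then match an edge $e=(u,v)$ whose resource is available. It earns $w_{et}+x_{vt}$, and $u$ is next available in period $t+c_{et}$. Both $w_{et}$ and $x_{vt}$ may be negative.

Hikima et al. [2022] take the positive integer $c_{et}$ to be a constant. We also allow it to be drawn from a known distribution, independently, after the match.

### 3.2 Optimization Problem

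Let $f(\boldsymbol x,\pi)$ be the expected total reward of prices $\boldsymbol x$ and a possibly randomized matching strategy $\pi$. The problem is

$$\text{(OM-CRA)}\qquad \mathrm{OPT}:=\sup_{\boldsymbol x,\pi} f(\boldsymbol x,\pi).$$

A *dynamic policy* may instead choose $(x_{vt})_{v\in V}$ at the start of period $t$, knowing the past. Let $\mathrm{OPT}_{\rm dyn}\ge \mathrm{OPT}$ be the supremum of the expected reward over such policies.

### 3.3 Assumptions on $p_{vt}$

Each theorem uses one of two assumptions. The first is that of Hikima et al. [2022].

**Assumption 1.** *Each $p_{vt}$ is a decreasing differentiable bijection from $X_{vt}=\mathbb R$ onto $(0,r_{vt})$, and $-p'_{vt}/p_{vt}$ is non-decreasing. In particular, $\ln p_{vt}$ is concave.*

**Assumption 2.** *Each $X_{vt}$ is a finite list given in the input. The values of $p_{vt}$ are arbitrary.*

Polynomial time means polynomially many arithmetic operations, random draws, and solutions of linear programs of polynomial size. Under Assumption 1, we also count as one step the evaluation of $p_{vt}$ or $p_{vt}^{-1}$, and the maximization of the one-variable function $p_{vt}(x)(x+w_{et})$.

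## 4 Proposed Method

We first bound $\mathrm{OPT}_{\rm dyn}$ by a linear program. We then give a matching strategy for given prices, and finally choose the prices. The proofs are in Section 6.

### 4.1 Approximation of Objective Function

If each edge $e$ is matched in period $t$ with probability $z_{et}$, then $u$ is available in period $t$ with probability

$$a_{ut}(\boldsymbol z):=1-\sum_{t'<t}\sum_{e\in\delta(u)}\Pr[c_{et'}>t-t']\,z_{et'}.$$

Call $\boldsymbol z\ge0$ *admissible* if $\sum_{e\in\delta(u)}z_{et}\le a_{ut}(\boldsymbol z)$ for all $u,t$. Decreasing entries toward zero preserves admissibility.

Take finite sets $\hat X_{vt}\subseteq X_{vt}$. The variable $b_{etx}$, for $e=(u,v)$ and $x\in\hat X_{vt}$, represents the probability that a policy is prepared to serve $v$ with $u$ at price $x$ in period $t$. With $b_{et}:=\sum_x b_{etx}$ and $z_{et}:=\sum_x p_{vt}(x)b_{etx}$, consider

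$$\begin{aligned}\text{(LP)}\quad\max_{\boldsymbol b\ge0}\quad&\sum_{t\in T}\sum_{e=(u,v)\in E}\sum_{x\in\hat X_{vt}}p_{vt}(x)(x+w_{et})\,b_{etx}\\ \text{s.t.}\quad&\sum_{e\in\delta(v)}b_{et}\le1&&\forall v,t,\\ &b_{et}\le a_{ut}(\boldsymbol z)&&\forall e=(u,v),\ t.\end{aligned}$$

Let $\mathrm{LP}$ be its optimal value.

**Lemma 1.** *Every feasible solution of (LP) gives an admissible $\boldsymbol z$. Under Assumption 2, the choice $\hat X_{vt}=X_{vt}$ gives $\mathrm{LP}\ge\mathrm{OPT}_{\rm dyn}$. Under Assumption 1, for any $\varepsilon\in(0,1/2)$, we can construct sets $\hat X_{vt}$ of size $O(|U|\varepsilon^{-1}\log(|E||T|/\varepsilon))$ with $\mathrm{LP}\ge(1-2\varepsilon)\mathrm{OPT}_{\rm dyn}$.*

### 4.2 Pairwise Independent Selection

Let $\boldsymbol\lambda\in\mathbb R^E_{\ge0}$ satisfy $\lambda(\delta(u))\le1$ for all $u\in U$. A *$\boldsymbol\lambda$-selection* is a random set $Y\subseteq E$ that has at most one edge at each resource and satisfies

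$$\Pr[e\in Y]=\lambda_e,\qquad\Pr[e,e'\in Y]=\lambda_e\lambda_{e'}$$

for every edge $e$ and every pair $e,e'$ at different resources. Thus the variables $Y\cap\delta(u)$, $u\in U$, are pairwise independent. For $B\subseteq E$, define

$$\theta(B):=\min\Big\{1,\ \max\big\{\tfrac12\lambda(B),\ \max_{u\in U}\lambda(B\cap\delta(u))\big\}\Big\},\qquad F(B):=\theta(B)^2+(1-\theta(B))\lambda(B).$$

**Lemma 2.** *For every order of $E$, there is a $\boldsymbol\lambda$-selection $Y$ such that $\Pr[Y\cap B\ne\emptyset]=F(B)$ for every prefix $B$. It can be sampled in polynomial time, also conditionally on its first edge.*

Let $\phi(L):=L-L^2/4$ for $0\le L\le2$, and $\phi(L):=1$ for $L\ge2$. This function is concave, its slope lies in $[0,1]$, and $\phi(L)\ge L-L^2/4$ for all $L\ge0$. The next lemma extends a single random edge to a selection.

**Lemma 3.** *Let $\boldsymbol\mu\ge0$ satisfy $\mu(B)\le\phi(\lambda(B))$ for all $B\subseteq E$. Then there are a $\boldsymbol\lambda$-selection $Y$ and a random element $I\in Y\cup\{\perp\}$ with $\Pr[I=e]=\mu_e$ for all $e$. Given $I$, we can sample $Y$ in polynomial time.*

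### 4.3 Matching Strategy

Fix prices $\boldsymbol x$, an admissible $\boldsymbol z$, and $\beta\in(0,1)$. Put

$$q_{vt}:=p_{vt}(x_{vt}),\qquad\hat a_{ut}:=a_{ut}(\beta\boldsymbol z)=1-\beta+\beta a_{ut}(\boldsymbol z),\qquad\kappa_{ut}:=\frac{1-\hat a_{ut}}{\hat a_{ut}}.$$

Algorithm 1 treats each resource as *free* or *blocked*. All resources start free. A resource in use is always blocked, but a blocked resource may be idle.

**Algorithm 1** (input: $\boldsymbol x,\boldsymbol z,\beta$). First set $z_{et}:=0$ wherever $x_{vt}+w_{et}<0$, and compute $\hat a_{ut}$ for the resulting vector. In each period $t$, do the following.

1. For $e=(u,v)$, set $\lambda_e:=\beta z_{et}/\hat a_{ut}$ if $u$ is free, and $\lambda_e:=0$ otherwise.
2. For each $v$, order $\delta(v)$ by non-increasing $w_{et}$. Define $\boldsymbol\mu$ on $\delta(v)$ by requiring $\mu(A)=q_{vt}\,\phi(\lambda(A)/q_{vt})$ for every prefix $A$. If $q_{vt}=0$, set these entries to zero.
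3. If $v$ arrives, choose at most one edge of $\delta(v)$, taking $e$ with probability $\mu_e/q_{vt}$, and match it. Let $I$ be the matched edge, or $\perp$ if there is no match in this period.
4. Sample $Y$ given $I$ by Lemma 3. For every $e\in Y$, block its resource so that it is next free in period $t+c_{et}$. Use the actual duration if $e=I$, and an independent sample otherwise.

**Proposition 4.** *Let $0<K\le4/\beta$. Suppose that for all $v$, $t$ and $A\subseteq\delta(v)$,*

$$\Big(\sum_{e\in A}z_{et}\Big)^2+\sum_{e=(u,v)\in A}\kappa_{ut}z_{et}^2\ \le\ Kq_{vt}\sum_{e\in A}z_{et}.\tag{1}$$

*Then Algorithm 1 is a valid polynomial-time strategy, and its expected reward is at least*

$$\Big(\beta-\frac{\beta^2K}4\Big)\sum_{t\in T}\sum_{e=(u,v)\in E}(x_{vt}+w_{et})z_{et}.$$

### 4.4 Prices under a Monotone Hazard Rate

It remains to find prices that satisfy (1) and preserve the value of (LP). Given an optimal solution $\boldsymbol b$, we post the average price paid in that solution:

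$$\bar x_{vt}:=\frac{\sum_{e\in\delta(v)}\sum_x x\,p_{vt}(x)b_{etx}}{\sum_{e\in\delta(v)}\sum_x p_{vt}(x)b_{etx}}.\tag{2}$$

If the denominator is zero, any price will do. Condition (1) will follow from the next inequality.

**Lemma 5.** *Let finitely many positive numbers $b_i,\rho_i$ satisfy $\sum_ib_i\le1$ and $\sum_i\rho_i\ln(\rho_i/b_i)\le0$. For any index set $A$, with $R:=\sum_{i\in A}\rho_i$,*

$$R^2+\sum_{i\in A}\frac{6(1-b_i)}{1+6b_i}\,\rho_i^2\le1.454\,R.$$

**Theorem 6.** *Suppose that Assumption 1 holds. Solve (LP) with the sets of Lemma 1 for $\varepsilon=5\cdot10^{-5}$. Let $\bar{\boldsymbol x}$ be given by (2), and let $\pi$ be Algorithm 1 with input $(\bar{\boldsymbol x},\boldsymbol z,6/7)$. This takes polynomial time, and*

$$f(\bar{\boldsymbol x},\pi)\ge0.59\,\mathrm{OPT}_{\rm dyn}\ge0.59\,\mathrm{OPT}.$$

### 4.5 Prices from Finite Menus

Under Assumption 2, an average price may be unavailable or may attract little demand. We therefore compute a distribution over prices. Fix an optimal solution of (LP) and a pair $(v,t)$. Put $h_e:=(3+25b_{et})/12$ for $e\in\delta(v)$, and solve

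$$\begin{aligned}(\mathrm{LP}_{vt})\quad\max_{\boldsymbol\gamma,\boldsymbol\zeta\ge0}\quad&\sum_{e\in\delta(v)}\sum_{x\in X_{vt}}(x+w_{et})\zeta_{ex}\\ \text{s.t.}\quad&\sum_x\gamma_x=1,\qquad\sum_x\zeta_{ex}\le z_{et}\quad\forall e,\\ &\frac{\zeta_{ex}}{h_e}+\sum_{e'\in\delta(v)}\zeta_{e'x}\le1.705\,\gamma_xp_{vt}(x)\quad\forall e,x.\end{aligned}$$

The last constraint is a linear sufficient condition for (1). It has the form of the sales-based constraints for logit choice [Gallego et al., 2015].

**Lemma 7.** *The optimal value of $(\mathrm{LP}_{vt})$ is at least $\sum_{e\in\delta(v)}\sum_xp_{vt}(x)(x+w_{et})b_{etx}$.*

**Theorem 8.** *Suppose that Assumption 2 holds. Before the first period, draw each $x_{vt}$ independently from the distribution $\boldsymbol\gamma$ in an optimal solution of $(\mathrm{LP}_{vt})$. There is a polynomial-time strategy $\pi$ with*

$$\mathbb E_{\boldsymbol x}[f(\boldsymbol x,\pi)]\ge0.51\,\mathrm{OPT}_{\rm dyn}\ge0.51\,\mathrm{OPT}.$$

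## 5 Conclusion

We raised the approximation ratio for OM-CRA from $1/2$ to $0.59$ under the original demand assumption, and obtained $0.51$ in expectation for arbitrary demand on finite menus. The results also bound the loss from fixing prices in advance. We do not claim that either constant is optimal, and we have not evaluated the method experimentally.

## 6 Proof

### 6.1 Proof of Lemma 1

A feasible solution satisfies $z_{et}\le r_{vt}b_{et}\le r_{vt}a_{ut}(\boldsymbol z)$ and $a_{ut}(\boldsymbol z)\ge0$. Summing over $\delta(u)$ proves admissibility.

Fix a dynamic policy and draw its random bits in advance. At the start of period $t$, the past determines each price $x_{vt}$ and the edge, if any, that the policy would match if $v$ arrived. Call that edge *designated*. With $\psi_{et}(x):=p_{vt}(x)(x+w_{et})$, the expected reward of the policy is

$$\mathbb E\sum_t\ \sum_{e=(u,v)\text{ designated at }t}\psi_{et}(x_{vt}).$$

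Under Assumption 2, let $b_{etx}$ be the probability that $e$ is designated at $t$ with price $x$. Then $z_{et}$ is the probability of matching $e$ at $t$. Each group has at most one designated edge, and its resource must be available. Hence $\boldsymbol b$ is feasible, and its value equals the reward of the policy.

Under Assumption 1, fix $(e,t)$ and drop the subscripts. Since $\ln p$ is concave and tends to $-\infty$, the function $p$ decays at least exponentially. So $\psi$ has a maximizer $x^0>-w$, and $-p'(x^0)/p(x^0)=1/(x^0+w)$. Also $\psi(x^0)\le\mathrm{OPT}_{\rm dyn}$, because a policy can use this edge and period alone.

For $x\ge x^0$, put $s:=p(x)/p(x^0)$. Concavity gives $\ln s\le-(x-x^0)/(x^0+w)$, and therefore

$$\psi(x)\le s(1-\ln s)\,\psi(x^0)\le2\sqrt s\,\mathrm{OPT}_{\rm dyn}.\tag{3}$$

Let $N$ be the least integer with $2(1-\varepsilon)^{N/2}\le\varepsilon/(|E||T|)$. The grid of $(e,t)$ consists of $x^k:=p^{-1}((1-\varepsilon)^kp(x^0))$ for $0\le k\le N$. Let $\hat X_{vt}$ be the union of the grids over $e\in\delta(v)$.

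Run the policy unchanged. For each designated edge, record the smallest point of its grid that is at least the actual price, and record nothing if the price exceeds $x^N$. Let $b_{etx}$ be the probability of recording $x$ for $(e,t)$. Then $z_{et}$ is at most the true matching probability, so $\boldsymbol b$ is feasible as before.

A recorded price retains at least $1-\varepsilon$ times the actual value of $\psi$. Below $x^0$ this follows from maximality. Between grid points it holds because the margin increases and $p$ retains a factor of at least $1-\varepsilon$. By (3), the unrecorded terms sum to at most $\varepsilon\,\mathrm{OPT}_{\rm dyn}$. Taking the supremum over policies gives $\mathrm{LP}\ge(1-2\varepsilon)\mathrm{OPT}_{\rm dyn}$. □

### 6.2 Proof of Lemma 2

Ignore edges with $\lambda_e=0$, and suppose first that $\lambda(E)\le2$. We scan the edges in order, maintaining a set $Y$ and a flag. Initially $Y$ is empty and the flag is down. After a prefix $B$, with $\theta:=\theta(B)$ and $L:=\lambda(B)\le2\theta$, the following will hold.

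- (a) $Y$ is a selection for the restriction of $\boldsymbol\lambda$ to $B$.
- (b) The flag is up with probability $\theta^2$. If it is up, then $Y\neq\emptyset$. If it is down, then $|Y|\le1$.
- (c) $\Pr[e\in Y,\text{ up}]=\theta\lambda_e$ for all $e\in B$.

These imply $\Pr[Y=\{e\},\text{ down}]=(1-\theta)\lambda_e$, and so $\Pr[Y\ne\emptyset]=F(B)$.

Let $g$ be the next edge and $u$ its resource. Put

$$\ell:=\lambda(B\cap\delta(u)),\qquad L':=L+\lambda_g,\qquad\theta':=\theta(B\cup\{g\})=\max\{\theta,\ \ell+\lambda_g,\ L'/2\},$$

and let $\Delta:=\theta'-\theta$ and $n:=\Delta(\theta+\theta'-L)\ge0$. There are $s_1,s_2\in[0,1]$ with

$$s_1(\theta-\ell)+s_2\Delta=\lambda_g,\qquad s_2\Delta(L-\ell-\theta)=\Delta(L'-\theta-\theta').\tag{4}$$

To see this, use the first case that applies.

- If $\theta'=\theta$, take $s_1=\lambda_g/(\theta-\ell)$ and $s_2=0$.
- If $\theta'=\ell+\lambda_g$, take $s_1=s_2=1$.
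- Otherwise $\theta'=L'/2>\max\{\theta,\ell+\lambda_g\}$. Put $D:=L-\ell-\theta$. Then $D-\Delta=\theta'-\ell-\lambda_g>0$ and $D\le\theta-\ell$. Take
$$s_1=1-\frac{(D-\Delta)^2}{D(\theta-\ell)},\qquad s_2=\frac\Delta D.$$
The left side of the first equation is $\theta-\ell-D+2\Delta=\lambda_g$. Both sides of the second are $\Delta^2$.

Now apply the one rule that corresponds to the current state.

1. If the flag is up and $Y\cap\delta(u)=\emptyset$, add $g$ with probability $s_1$.
2. If the flag is down and $Y=\{e\}$, raise the flag with probability $\Delta/(1-\theta)$. If it is raised and $e\notin\delta(u)$, add $g$ with probability $s_2$.
3. If $Y=\emptyset$, add $g$ and raise the flag with probability $n/(1-F(B))$, or add $g$ without raising it with probability $(1-\theta')\lambda_g/(1-F(B))$.

In all other cases nothing changes. A denominator vanishes only when the corresponding state has probability zero. Rule 3 is valid because $n+(1-\theta')\lambda_g=F(B\cup\{g\})-F(B)$ and $F(B\cup\{g\})\le\theta'^2+2\theta'(1-\theta')\le1$.

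We verify the invariants. The flag is now up with probability $\theta^2+\Delta L+n=\theta'^2$, so (b) holds. For $e\in B$, rule 2 increases $\Pr[e\in Y,\text{ up}]$ by $\Delta\lambda_e$, which gives (c) for these edges.

The condition of rule 1 has probability $\theta(\theta-\ell)$. Hence, by (4),

$$\Pr[g\in Y,\text{ up}]=s_1\theta(\theta-\ell)+s_2\Delta(L-\ell)+n=\theta\lambda_g+\Delta(L'-\theta-\theta')+n=\theta'\lambda_g.$$

Together with rule 3, this gives $\Pr[g\in Y]=\lambda_g$.

Finally, take $e\in B\setminus\delta(u)$. Two edges can occur together only when the flag is up. So the probability that $e\in Y$ and rule 1 applies is $\theta\lambda_e-\ell\lambda_e$, and

$$\Pr[e,g\in Y]=\lambda_e\big(s_1(\theta-\ell)+s_2\Delta\big)=\lambda_e\lambda_g.$$

No rule adds a second edge at $u$. This completes the induction.

To condition on $g$ being the first edge, start the scan just after $g$, with $Y=\{g\}$ and the flag up with probability $n/(n+(1-\theta')\lambda_g)$.

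If $\lambda(E)>2$, put $\lambda^0_e:=\min\{\lambda_e,(2-\lambda(B_e))_+\}$, where $B_e$ is the set of edges before $e$. Construct a $\boldsymbol\lambda^0$-selection as above. It is nonempty almost surely. Then, independently for each resource $u$ without a selected edge, add at most one edge, choosing $e\in\delta(u)$ with probability $(\lambda_e-\lambda_e^0)/(1-\lambda^0(\delta(u)))$.

This acts on each resource separately, so it preserves pairwise independence, and the marginals become $\boldsymbol\lambda$. It changes neither the first edge nor the prefixes with $\lambda(B)\le2$. Every other prefix is met with probability $1=F(B)$. □

### 6.3 Proof of Lemma 3

Write $\ell_u:=\lambda(B\cap\delta(u))\in[0,1]$ and $L:=\sum_u\ell_u$. At most one $\ell_u$ exceeds $L/2$, and this requires $L<2$. It follows that

$$F(B)=\phi(L)+\sum_u(\ell_u-L/2)_+^2\ \ge\ \mu(B).$$

The middle expression is continuously differentiable on $[0,1]^U$. Its derivative in $\ell_u$ is $1-\min\{\theta,L-\ell_u\}$, where $\theta=\min\{1,\max\{L/2,\max_{u'}\ell_{u'}\}\}$. This derivative is non-increasing in every coordinate. Hence $F$ is submodular.

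For a set function $H$ and an order of $E$, the *greedy vector* has entries $H(B_e\cup\{e\})-H(B_e)$, where $B_e$ is the set of edges before $e$. If $H$ is submodular and $H(\emptyset)=0$, the algorithm of Schrijver [2000] finds, in strongly polynomial time, an explicit convex combination $\boldsymbol y$ of greedy vectors with $\sum_e\min\{0,y_e\}=\min_BH(B)$.

Apply this to $H=F-\mu$, whose minimum is zero, so that $\boldsymbol y\ge0$. We obtain a distribution on polynomially many orders for which the mean greedy vector $\boldsymbol\nu$ of $F$ satisfies $\boldsymbol\nu\ge\boldsymbol\mu$.

Draw an order from this distribution and draw $Y$ by Lemma 2. A mixture of $\boldsymbol\lambda$-selections is a $\boldsymbol\lambda$-selection, since the defining equations are linear in the distribution. Let $J$ be the first edge of $Y$, or $\perp$ if $Y$ is empty. Lemma 2 gives $\Pr[J=e]=\nu_e$. If $J=e$, set $I:=e$ with probability $\mu_e/\nu_e$. In all other cases set $I:=\perp$.

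The joint distribution of the order, $J$ and $I$ is an explicit table of polynomial size. Given $I$, we sample the order and $J$ from this table, and then sample $Y$ by Lemma 2. □

### 6.4 Proof of Proposition 4

Deleting the entries with negative reward preserves admissibility and does not increase any $\kappa_{ut}$. It therefore preserves (1), and it does not decrease the claimed bound. So assume that there are no such entries. Groups with $q_{vt}=0$ can be ignored, since (1) forces $z_{et}=0$ on their edges.

*Validity.* Admissibility gives $\lambda(\delta(u))\le\beta a_{ut}(\boldsymbol z)/\hat a_{ut}\le1$. The properties of $\phi$ give $0\le\mu_e\le\lambda_e$ and $\mu(\delta(v))\le q_{vt}$. Thus step 3 is well defined and uses only free resources.

Each $\mu_e$ is the increment of the concave function $q_{vt}\phi(\cdot/q_{vt})$ over an interval of length $\lambda_e$. Omitting the edges outside a set $B$ moves this interval to the left, which cannot decrease the increment. Therefore

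$$\mu(B)\le\sum_vq_{vt}\,\phi\Big(\frac{\lambda(B\cap\delta(v))}{q_{vt}}\Big)\le\phi(\lambda(B)).$$

The last step is Jensen's inequality, using $\sum_vq_{vt}\le1$ and $\phi(0)=0$. So Lemma 3 applies in step 4.

*Independence.* Let $\tau_{ut}$ be the release time of the last block of $u$ begun before period $t$, or $1$ if there is none. Then $u$ is free exactly when $\tau_{ut}\le t$. Condition on everything before period $t$, including all durations already drawn. The arrival at $t$ is independent of this information. Hence $\Pr[I=e]=\mu_e$, and $Y$ is conditionally a $\boldsymbol\lambda$-selection.

For $u\ne u'$, the sets $Y\cap\delta(u)$ and $Y\cap\delta(u')$ are thus conditionally independent. The distribution of each depends only on the release time of its own resource, and new durations are drawn independently. So the pair $(\tau_{ut},\tau_{u't})$ evolves by a product of two transition kernels. Its initial value is deterministic, and hence $\tau_{ut}$ and $\tau_{u't}$ are independent for every $t$.

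Moreover, $u$ is free at $t$ with probability $\hat a_{ut}$. Indeed, if this holds for all $t'<t$, then each edge $e$ is selected at $t'$ with probability $\beta z_{et'}$. Blocks of one resource do not overlap, so $u$ is free at $t$ with probability $a_{ut}(\beta\boldsymbol z)$.

*Reward.* Fix $(v,t)$ and a prefix $A$ from step 2, and put $Z:=\sum_{e\in A}z_{et}$. The edges of $A$ have distinct resources, so

$$\mathbb E[\lambda(A)]=\beta Z,\qquad\mathbb E[\lambda(A)^2]=\beta^2\Big(Z^2+\sum_{e=(u,v)\in A}\kappa_{ut}z_{et}^2\Big)\le\beta^2Kq_{vt}Z.$$

Consequently,

$$\Pr[I\in A]=\mathbb E\big[q_{vt}\phi(\lambda(A)/q_{vt})\big]\ge\mathbb E[\lambda(A)]-\frac{\mathbb E[\lambda(A)^2]}{4q_{vt}}\ge\Big(\beta-\frac{\beta^2K}4\Big)Z.$$

Apply this to $A=\{e\in\delta(v):x_{vt}+w_{et}>s\}$, integrate over $s\ge0$, and sum over $v$ and $t$. □

### 6.5 Proof of Lemma 5

Put $y_i:=\rho_i/b_i$, $k_i:=6(1-b_i)/(1+6b_i)$ and $m:=0.454$. From $\rho_i\ln y_i\ge\rho_i-b_i$ we get $R\le1$. We will also use

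$$\rho_i\ln y_i=b_i\,y_i\ln y_i\ge-b_i/\mathrm e.\tag{5}$$

*Step 1: $k_i\rho_i\le\min\{my_i,\ 1.054\}$.* The first bound is equivalent to $6b_i^2-3.276b_i+0.454\ge0$, which holds because the discriminant is negative.

For the second, apply (5) to all other indices to get $\rho_i\ln y_i\le(1-b_i)/\mathrm e\le\frac38(1-b_i)$. Also $\ln y\ge1+\ln\frac72-\frac7{2y}\ge\frac94-\frac7{2y}$ for all $y>0$. Combining the two gives $\rho_i\le(3+25b_i)/18$. Hence

$$k_i\rho_i\le1+\frac{4b_i-25b_i^2}{3+18b_i}\le1+\frac4{75}<1.054.$$

This proves the lemma when $R\le0.4$.

*Step 2: a bound that can be summed.* For each row of the table below, we claim that

$$\min\{my,\ 1.054\}\le\xi+\nu/y+\eta\ln y\qquad\text{for all }y>0.\tag{6}$$

Here $d(y):=\xi+\nu/y+\eta\ln y-my$.

| $[R_-,R_+]$ | $\xi$ | $\nu$ | $\eta$ | $y_*$ | $d(y_*)$ | $d(7/3)$ |
|---|---|---|---|---|---|---|
| $[0.4,\,0.85]$ | $0.204$ | $0.34$ | $0.907$ | $1/2$ | $>0.028$ | $>0.058$ |
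| $[0.85,\,1]$ | $-0.396$ | $0.85$ | $1.304$ | $1$ | $0$ | $>0.013$ |

We have $d'(y)=-(my^2-\eta y+\nu)/y^2$, and $y_*$ is the smaller root of the quadratic. So $d$ decreases until $y_*$, then increases, and then decreases. On $(0,7/3]$ it is therefore at least $\min\{d(y_*),d(7/3)\}\ge0$. On $[7/3,\infty)$, the right side of (6) is increasing, so it is at least $7m/3>1.054$. This proves (6).

*Step 3: summation.* Choose a row with $R\in[R_-,R_+]$. Steps 1 and 2 give

$$k_i\rho_i^2\le\xi\rho_i+\nu b_i+\eta\rho_i\ln y_i.$$

In both rows $\nu\ge\eta/\mathrm e$, so $\nu b_i+\eta\rho_i\ln y_i\ge0$ by (5). We may thus extend the sum of these terms from $A$ to all indices. The hypotheses then give $\sum_{i\in A}k_i\rho_i^2\le\xi R+\nu$. Finally, in both rows,

$$R^2+\xi R+\nu-1.454R=(R-R_-)(R-R_+)\le0.\qquad\square$$

### 6.6 Proof of Theorem 6

By (2), $\sum_t\sum_{e=(u,v)}(\bar x_{vt}+w_{et})z_{et}=\mathrm{LP}$. We verify (1) with $K=1.454$.

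Fix $(v,t)$ with a positive denominator in (2), since otherwise (1) is trivial. Write $p:=p_{vt}$ and $q:=p(\bar x_{vt})$. Jensen's inequality for the concave function $\ln p$, with the weights in (2), gives

$$\sum_{e\in\delta(v)}\sum_xb_{etx}\,p(x)\ln\frac{p(x)}q\le0.$$

For each $e$ with $b_{et}>0$, convexity of $s\mapsto s\ln(s/q)$ shows that the inner sum is at least $z_{et}\ln(z_{et}/(qb_{et}))$. Thus the numbers $b_{et}$ and $\rho_e:=z_{et}/q$ on these edges satisfy the hypotheses of Lemma 5. All other edges have $z_{et}=0$.

Since $\beta=6/7$ and $a_{ut}(\boldsymbol z)\ge b_{et}$, we have $\kappa_{ut}\le6(1-b_{et})/(1+6b_{et})$. Multiplying the conclusion of Lemma 5 by $q^2$ now gives (1). By Proposition 4 and Lemma 1,

$$f(\bar{\boldsymbol x},\pi)\ge\Big(\frac67-\frac9{49}\cdot1.454\Big)\mathrm{LP}\ge0.59008\,(1-10^{-4})\,\mathrm{OPT}_{\rm dyn}\ge0.59\,\mathrm{OPT}_{\rm dyn}.$$

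The same two statements give the running time. □

### 6.7 Proof of Lemma 7

Drop the subscripts $v,t$ and put $K:=1.705$. Dualize the constraints $\sum_x\zeta_{ex}\le z_e$. By linear programming duality, there is $\boldsymbol\sigma\ge0$ such that the optimal value is $\sum_e\sigma_ez_e+\Gamma$. Here $\Gamma\ge0$ is the maximum of $\sum_{e,x}(x+w_e-\sigma_e)\zeta_{ex}$ under the remaining constraints.

Let $P_e:=\max_x\big(p(x)(x+w_e-\sigma_e)\big)_+$. The quantity in the lemma is at most $\sum_e\sigma_ez_e+\sum_eb_eP_e$. It is therefore enough to prove $\sum_eb_eP_e\le\Gamma$.

Number the edges by non-increasing $w_e-\sigma_e$, and put $H_j:=h_1+\dots+h_j$. Suppose that $P_j>0$ is attained at $x$. Set $\gamma_x=1$ and $\zeta_{ix}=Kp(x)h_i/(1+H_j)$ for $i\le j$, with all other variables zero. This satisfies the remaining constraints, so $\Gamma\ge KP_jH_j/(1+H_j)$. The same bound is trivial if $P_j=0$. Since $\sum_jb_j\le1$,

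$$\sum_jb_jP_j\le\frac\Gamma K\Big(1+\sum_j\frac{b_j}{H_j}\Big).$$

It remains to show that $\sum_jb_j/H_j\le0.705$.

Append zeros so that there are at least four numbers $b_j$. Put $\omega:=0.12$, $S_j:=b_1+\dots+b_j$ and $G_j:=S_j+j\omega$, with $G_0=0$. Then $b_j/H_j=0.48\,b_j/G_j$. The terms with $j\ge5$ satisfy

$$\sum_{j\ge5}\frac{b_j}{G_j}\le\sum_{j\ge5}\ln\frac{S_j+5\omega}{S_{j-1}+5\omega}\le\ln1.6-\ln(G_4+\omega).$$

Let $(s_0,\dots,s_5):=(0,\,0.4,\,0.65,\,0.8,\,0.9,\,1)$ and $d_j:=s_{j+1}-s_j$. For $1\le j\le4$, the inequality $\ln y\le y-1$ gives

$$\frac{b_j}{G_j}=1-\frac{G_{j-1}+\omega}{G_j}\le1-s_j+s_j\ln s_j+s_j\ln G_j-s_j\ln(G_{j-1}+\omega).$$

For $0\le j\le4$, the log-sum inequality gives

$$s_j\ln G_j-s_{j+1}\ln(G_j+\omega)\le s_j\ln s_j-s_{j+1}\ln s_{j+1}+d_j\ln(d_j/\omega).$$

Adding these bounds and telescoping, we obtain

$$\begin{aligned}\sum_j\frac{b_j}{G_j}&\le\sum_{j=1}^4(1-s_j+s_j\ln s_j)+\sum_{j=0}^4d_j\ln d_j+\ln\frac{1.6}{0.12}\\&<0.3302-1.4581+2.5903<1.463.\end{aligned}$$

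Since $0.48\cdot1.463<0.705$, the claim follows. □

### 6.8 Proof of Theorem 8

Form a new instance by splitting each group $v$ in period $t$ into groups $(v,x)$, $x\in X_{vt}$. Group $(v,x)$ has price $x$ and arrival probability $q:=\gamma_xp_{vt}(x)$. It inherits the edges, the rewards $w_{et}$ and the durations of $v$. Drawing the prices independently in advance produces exactly the arrival process of this instance. Any strategy for it can therefore be run in the original instance, with the same reward in expectation over the prices.

Give the copy of $e$ at $(v,x)$ the value $\zeta_{ex}$. Since $\sum_x\zeta_{ex}\le z_{et}$, the resulting vector $\boldsymbol\zeta$ is admissible, and $a_{ut}(\boldsymbol\zeta)\ge a_{ut}(\boldsymbol z)\ge b_{et}$. With $\beta=3/4$,

$$\kappa_{ut}\le\frac{3(1-b_{et})}{1+3b_{et}}\le\frac1{h_e},$$

where the last inequality is equivalent to $(5b_{et}-1)^2\ge0$. For any set $A$ of edges at $(v,x)$, the left side of (1) is thus at most

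$$\sum_{e\in A}\zeta_{ex}\Big(\sum_{e'}\zeta_{e'x}+\frac{\zeta_{ex}}{h_e}\Big)\le1.705\,q\sum_{e\in A}\zeta_{ex}.$$

By Proposition 4 and Lemmas 7 and 1, Algorithm 1 earns at least

$$\Big(\frac34-\frac9{64}\cdot1.705\Big)\mathrm{LP}\ge0.51\,\mathrm{OPT}_{\rm dyn}.\qquad\square$$

## References

[Bei et al., 2026] X. Bei, Z. G. Tang, and W. Wu. Beating one half for online bipartite matching with reusable resources. arXiv:2610.01993, 2026.

[Besbes et al., 2022] O. Besbes, A. N. Elmachtoub, and Y. Sun. Static pricing: Universal guarantees for reusable resources. *Operations Research*, 70(2), 2022.

[Braverman et al., 2022] M. Braverman, M. Derakhshan, and A. Molina Lovett. Max-weight online stochastic matching: Improved approximations against the online benchmark. In *EC*, 2022.

[Braverman et al., 2025] M. Braverman, M. Derakhshan, T. Pollner, A. Saberi, and D. Wajc. New philosopher inequalities for online Bayesian matching, via pivotal sampling. In *SODA*, 2025.

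[Dickerson et al., 2018] J. Dickerson, K. Sankararaman, A. Srinivasan, and P. Xu. Allocation problems in ride-sharing platforms: Online matching with offline reusable resources. In *AAAI*, 2018.

[Elmachtoub and Shi, 2023] A. N. Elmachtoub and J. Shi. The power of static pricing for reusable resources. arXiv:2302.11723, 2023.

[Elmachtoub and Shi, 2026] A. N. Elmachtoub and J. Shi. Tight guarantees for static policies in vehicle sharing networks. arXiv:2610.13089, 2026.

[Feng et al., 2022] Y. Feng, R. Niazadeh, and A. Saberi. Near-optimal Bayesian online assortment of reusable resources. In *EC*, 2022.

[Gallego et al., 2015] G. Gallego, R. Ratliff, and S. Shebalov. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research*, 63(1), 2015.

[Hikima et al., 2022] Y. Hikima, Y. Akagi, N. Marumo, and H. Kim. Online matching with controllable rewards and arrival probabilities. In *IJCAI*, pages 1825–1833, 2022.

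[Hikima et al., 2023] Y. Hikima, Y. Akagi, H. Kim, and T. Asami. An improved approximation algorithm for wage determination and online task allocation in crowd-sourcing. In *AAAI*, 2023.

[Ma et al., 2021] W. Ma, D. Simchi-Levi, and J. Zhao. Dynamic pricing (and assortment) under a static calendar. *Management Science*, 67(4), 2021.

[Naor et al., 2025] J. Naor, A. Srinivasan, and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. In *SODA*, 2025.

[Papadimitriou et al., 2021] C. Papadimitriou, T. Pollner, A. Saberi, and D. Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *EC*, 2021.

[Ramachandra and Natarajan, 2023] A. K. Ramachandra and K. Natarajan. Tight probability bounds with pairwise independence. *SIAM Journal on Discrete Mathematics*, 37(2), 2023.

[Rusmevichientong et al., 2020] P. Rusmevichientong, M. Sumida, and H. Topaloglu. Dynamic assortment optimization for reusable products with random usage durations. *Management Science*, 66(7):2820–2844, 2020.

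[Schrijver, 2000] A. Schrijver. A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory, Series B*, 80(2):346–355, 2000.

[Torrico and Toriello, 2022] A. Torrico and A. Toriello. Dynamic relaxations for online bipartite matching. *INFORMS Journal on Computing*, 34(4), 2022.
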